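# CHOOSING LASSO PENALTIES BY MEAN SQUARED ERROR IS HARD, TO THE ORDER OF THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall, Lee and Park (2009) proposed giving each coefficient in the lasso its own penalty, and choosing the penalties to minimize a bootstrap estimate of mean squared error. We ask how nearly such a criterion can be minimized in polynomial time. Let $\kappa$ bound the condition number of the Gram matrix. For normal errors, a keep-or-delete rule based on $t$-ratios comes within the factor $(\kappa+1)^2/(2\kappa)$ of the minimum. We show that, unless P = NP, for each sufficiently large fixed $\kappa$ no polynomial-time algorithm can guarantee the factor $\kappa/40$, even if it is told the true coefficients and error variance. For every $\kappa>1$, some factor greater than 1 is similarly out of reach. Both lower bounds hold also for the residual bootstrap criterion. Finally, for large $\kappa$ and without any complexity assumption, we construct data on which coordinatewise search, begun at its recommended starting value, remains forever a factor of order $\kappa$ above the minimum.

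*Key words and phrases:* Bootstrap, condition number, coordinate descent, hardness of approximation, lasso, oracle performance, tuning parameters.

## 1. Introduction

Tibshirani's (1996) lasso owes much of its appeal to convexity: once the penalties are given, the estimator is easy to compute. Its statistical performance improves if different coefficients receive different penalties. Zou (2006) obtained these from a formula with two tuning constants. Hall, Lee and Park (2009) left all $p$ penalties free, took as their benchmark the vector that minimizes mean squared error, and estimated that vector by minimizing an $m$-out-of-$n$ bootstrap criterion. They proved that the resulting estimator has the oracle property when $p$ is fixed.

This method involves a $p$-dimensional, nonconvex minimization. Its authors noted that the labour grows with $p$, and suggested a coordinatewise search in place of a grid. Their theory, however, concerns the global minimizer. Whether the method can be carried to large $p$ therefore depends on whether that minimizer, or something almost as good, can be found.

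In this paper we show that in general it cannot, and for normal errors we determine the order of the shortfall. The governing quantity is the condition number $\kappa$ of the Gram matrix. A rule that involves no search, and uses only the penalties zero and infinity, is then within a factor of about $\kappa/2$ of the minimum. Unless P = NP, no polynomial-time algorithm is always within $\kappa/40$ when $\kappa$ is a large constant. Thus, in the worst case, efficient search improves on the guarantee for the simple rule by no more than an absolute constant factor.

The lower bound applies to an oracle who knows the coefficients, and equally to the bootstrap criterion. Some hardness remains however close $\kappa$ is to 1. For coordinatewise search we prove a lower bound of order $\kappa$ unconditionally. Our examples contain many small, nonzero coefficients, and so do not conflict with the fixed-$p$ theory.

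We know of no earlier hardness result for minimizing mean squared error over lasso penalties. The results of Natarajan (1995), Foster, Karloff and Thaler (2015) and Chen, Ye and Wang (2019) concern the fitting of sparse or concavely penalized regressions, whereas here every fit is a strongly convex program. Bilevel optimization is hard in general (Jeroslow (1985); Bolte, Le, Pauwels and Vaiter (2024)), but there the inner and outer objectives can be designed separately. Here a single regression model generates both. Stephenson, Frangella, Udell and Broderick (2021) exhibited local minima of cross-validation for ridge regression. Work on practical methods for tuning many penalties includes that of Feng and Simon (2018), Bertrand et al. (2020) and Šehić, Gramfort, Salmon and Nardi (2022).

Our reduction borrows the device of encoding a smooth label cover problem (Khot (2002)) in a linear subspace and applying the central limit theorem. That device is due to Guruswami, Raghavendra, Saket and Wu (2016); see also Briët, Regev and Saket (2017). The form in which we use it is related to the hardness of learning halfspaces (Guruswami and Raghavendra (2009)). The new step is to turn such a subspace into a regression problem at a cost in condition number that is only proportional to the gap obtained.

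## 2. Model and Criteria for Penalty Choice

### 2.1. Model and estimator

Let $Y_i=\beta_0+x_i^{\rm T}\beta+\epsilon_i$, where the $p$-vectors $x_i$ are fixed and sum to zero, and the errors are independent with mean zero and variance $\sigma^2>0$. The lasso estimator $\hat\beta$ minimizes $\sum_i(Y_i-\bar Y-x_i^{\rm T}b)^2+\sum_j\lambda_j|b_j|$ over $b$. We allow $\lambda\in[0,\infty]^p$, an infinite penalty deleting the variable concerned.

Put $\Sigma=\sum_ix_ix_i^{\rm T}$, assumed positive definite, and $W=\sum_ix_i\epsilon_i$. The estimation error $v=\hat\beta-\beta$ is the unique minimizer of

$$v^{\rm T}\Sigma v-2v^{\rm T}W+\sum_{j=1}^p\lambda_j|\beta_j+v_j|.\tag{2.1}$$

We call the triple $(\Sigma,\beta,\sigma)$ a *normal problem*, and define

$$\mathrm{MSE}(\lambda)=E\|v\|^2,\qquad W\sim \mathrm N(0,\sigma^2\Sigma).\tag{2.2}$$

This is the exact mean squared error when the errors are normal. For other error distributions it is the limiting criterion when the coefficients are local perturbations of zero; see Knight and Fu (2000) and Theorem 1 of Hall, Lee and Park (2009). We write $\mathrm{cond}(\Sigma)$ for the ratio of the largest to the smallest eigenvalue of $\Sigma$.

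### 2.2. Bootstrap criterion

Given $n$ data pairs, let $\tilde\beta$ be the least-squares estimator, and draw $\epsilon_1^*,\dots,\epsilon_m^*$ with replacement from its residuals. Compute the lasso estimator $\hat\beta^*$ from the pairs $(x_i,\bar Y+x_i^{\rm T}\tilde\beta+\epsilon_i^*)$, $1\le i\le m$. The criterion of Hall, Lee and Park (2009) is

$$\widehat{\mathrm{MSE}}(\lambda)=E\big(\|\hat\beta^*-\tilde\beta\|^2\mid\text{data}\big).\tag{2.3}$$

In this setting $\Sigma$ denotes $\sum_{i\le m}x_ix_i^{\rm T}$. Each dataset that we construct consists of $n/m$ copies of its first $m$ pairs, and satisfies $\sum_{i\le m}x_i=0$. Then $\hat\beta^*-\tilde\beta$ minimizes (2.1), with $\beta=\tilde\beta$ and $W=\sum_{i\le m}x_i\epsilon_i^*$.

### 2.3. Approximate minimization

Let $R$ denote either of the criteria (2.2) and (2.3), and put $R_{\rm opt}=\inf_\lambda R(\lambda)$. An algorithm receives a normal problem in the first case, and a dataset together with $m$ in the second. All inputs are rational. The algorithm *has ratio* $\rho$ on a class of inputs if, for each of them, it returns a vector $\lambda$ with rational or infinite components such that $R(\lambda)\le\rho R_{\rm opt}$. Running time is measured against the length of the input, with $\kappa$ held fixed and $p$ unrestricted.

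## 3. Theoretical Properties

### 3.1. Performance of a simple rule

Let $\Sigma^{jj}$ be the $j$th diagonal entry of $\Sigma^{-1}$, put $K=(\kappa+1)^2/(4\kappa)$, and define

$$\lambda_j^\dagger=0\quad\text{if }\ K\beta_j^2>\sigma^2\Sigma^{jj},\qquad \lambda_j^\dagger=\infty\quad\text{otherwise}.\tag{3.1}$$

This rule fits least squares to the variables whose population $t$-ratios exceed $K^{-1/2}$ in absolute value.

**Theorem 1.** *For every normal problem with* $\mathrm{cond}(\Sigma)\le\kappa$,

$$\mathrm{MSE}(\lambda^\dagger)\le\Big(K+\max_j\Sigma_{jj}\Sigma^{jj}\Big)\,\mathrm{MSE}_{\rm opt}\le\frac{(\kappa+1)^2}{2\kappa}\,\mathrm{MSE}_{\rm opt}.$$

The bound does not involve $p$. It is in the spirit of the comparisons of ideal risks made for orthogonal designs by Donoho and Johnstone (1994).

### 3.2. Why better penalties exist, and why they are hard to find

The following account is informal. Suppose that a great many coefficients are each too small to be worth estimating. Deleting them biases the estimators of the others, and the squared bias can exceed the sum of squares of the deleted coefficients by a factor of order $\kappa$. This is the loss that (3.1) may incur.

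Penalties on the retained variables also produce bias, and well-chosen penalties can make the two biases cancel. Indeed, $v$ minimizes (2.1) if and only if $w=W-\Sigma v$ satisfies

$$|w_j|\le\tfrac12\lambda_j\ \text{ for all } j,\qquad w_j=\tfrac12\lambda_j\,\mathrm{sgn}(\beta_j+v_j)\ \text{ whenever }\beta_j+v_j\ne0,\tag{3.2}$$

and so choosing $\lambda$ amounts to steering $w$. The obstacle is one of sign. If $\beta_j>0$, then $w_j$ can be negative only when $\hat\beta_j\le0$, which costs at least $\beta_j^2$.

We arrange that cancellation requires a block of $w$ to be close to $-(\mathbf 1+h)$, where $\mathbf 1$ is a vector of ones and $h$ lies in a subspace $H$ orthogonal to $\mathbf 1$. This is cheap only if $\mathbf 1+h$ has few appreciably positive components, that is, only if the components of $h$ are highly skewed. It is NP-hard to tell whether a subspace contains such a vector.

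### 3.3. Lower bounds for polynomial-time algorithms

**Theorem 2.** *Assume that* P $\ne$ NP, *and let $R$ be either* $\mathrm{MSE}$ *or* $\widehat{\mathrm{MSE}}$.

(a) *There is an absolute constant $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, no polynomial-time algorithm has ratio $\kappa/40$ on the inputs with* $\mathrm{cond}(\Sigma)\le\kappa$.

(b) *For each $\kappa>1$ there exists $\rho>1$ such that no polynomial-time algorithm has ratio $\rho$ on the inputs with* $\mathrm{cond}(\Sigma)\le\kappa$.

*In neither case can the number $R_{\rm opt}$ be approximated to within the stated factor in polynomial time. The conclusions persist if all entries of $\Sigma-I$ are required to lie in $[-\eta_0,\eta_0]$, for any fixed $\eta_0>0$. In the bootstrap case, $n/m$ may be any prescribed positive integer, or any fixed positive integer power of $m$.*

Together, Theorems 1 and 2(a) show that, if P $\ne$ NP, the best polynomial-time ratio for normal problems is of exact order $\kappa$. We have not determined the best constant. The upper bound uses normality, and we do not claim it for every residual distribution.

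Part (b) should be contrasted with the case $\kappa=1$, where the criterion splits into $p$ univariate problems. The restriction on $\Sigma-I$ shows that the difficulty does not arise from unequal scaling of the covariates, or from large pairwise correlations.

### 3.4. The case of prediction error

Hall, Lee and Park (2009) assessed their simulations by model error, which suggests the criterion $\mathrm{ME}(\lambda)=E(v^{\rm T}\Sigma v)$. This change does not restore a constant ratio.

**Theorem 3.** *For each sufficiently large $\kappa$, it is* NP-*hard to approximate* $\inf_\lambda\mathrm{ME}(\lambda)$ *to within the factor $\kappa^{1/2}/20$ on normal problems with* $\mathrm{cond}(\Sigma)\le\kappa$.

We do not know whether the order $\kappa^{1/2}$ is sharp for this criterion.

## 4. Properties of Coordinatewise Search

The algorithm in Section 4.1 of Hall, Lee and Park (2009) starts from $\lambda_j^{(0)}=c/|\tilde\beta_j|$, with $c=n^{-1/4}m^{1/2}$ in their implementation. It then minimizes the criterion over one penalty at a time. Theorem 2 leaves open the possibility that this succeeds after very many steps. The next result excludes that possibility, whatever the order of the updates, and even if each univariate minimization is global.

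Call $\lambda^{(0)},\lambda^{(1)},\dots$ a *descent sequence* for $R$ if each step alters at most one component and does not increase $R$.

**Theorem 4.** *There are absolute constants $c_0>0$ and $\kappa_1$ with the following property. For each $\kappa\ge\kappa_1$ and $c>0$ there is a normal problem, with* $\mathrm{cond}(\Sigma)\le\kappa$ *and all $\beta_j\neq0$, in which every descent sequence for* $R=\mathrm{MSE}$ *that starts at $\lambda_j^{(0)}=c/|\beta_j|$ satisfies*

$$R(\lambda^{(i)})\ge c_0\,\kappa\,R_{\rm opt}\quad\text{for all } i\ge0.$$

*The same holds for* $R=\widehat{\mathrm{MSE}}$ *on a suitable dataset, with $\beta=\tilde\beta$, $c=n^{-1/4}m^{1/2}$, and $n/m$ any prescribed positive integer.*

## 5. Technical Arguments

We use repeatedly the following standard consequence of (3.2). If $\Sigma\succeq aI$, and $v$ and $\tilde v$ minimize (2.1) for the same $\lambda$ and the respective vectors $W$ and $\tilde W$, then $(v-\tilde v)^{\rm T}\Sigma(v-\tilde v)\le(v-\tilde v)^{\rm T}(W-\tilde W)$. Hence

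$$\|v-\tilde v\|\le a^{-1}\|W-\tilde W\|.\tag{5.1}$$

### 5.1. Proof of Theorem 1

*Step 1: Lower bounds for a single component.*

**Lemma 1.** *In a normal problem, let $\lambda$ be arbitrary and put $p_j=P(\hat\beta_j\ne0)$. Then*

$$E(W_jv_j)=\sigma^2p_j,\qquad E(v_j^2)\ge\frac{\sigma^2p_j^2}{\Sigma_{jj}},\qquad E(v_j^2)\ge\frac{\sigma^2\beta_j^2}{\sigma^2+\Sigma_{jj}\beta_j^2}.\tag{5.2}$$

The first relation is a componentwise form of the degrees-of-freedom identity of Zou, Hastie and Tibshirani (2007).

**Proof of Lemma 1.** Let $e_j$ be the $j$th coordinate vector, and write $W=\xi\,\Sigma e_j+W^\perp$ with $\xi=W_j/\Sigma_{jj}$. Then $\xi$ is $\mathrm N(0,\tau^2)$, where $\tau^2=\sigma^2/\Sigma_{jj}$, and is independent of $W^\perp$. Condition on $W^\perp$.

Adding $t$ to $\xi$ and $te_j$ to $v$ leaves $w$ unchanged. It therefore preserves (3.2) for as long as $\hat\beta_j$ keeps a given nonzero sign. It follows that the positive and negative parts of $\hat\beta_j$ are $(\xi-c)_+$ and $(c'-\xi)_+$, where $c\in(-\infty,\infty]$ and $c'\in[-\infty,\infty)$ depend only on $W^\perp$. Integration by parts gives $E(\xi\hat\beta_j)=\tau^2p_j$. This is the first part of (5.2), and the second follows by the Cauchy–Schwarz inequality.

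For the third part we may assume that $\beta_j>0$. The conditional mean of $v_j^2$ is then at least $f(c)=E\{(\xi-c)_+-\beta_j\}^2$. Now $f(c)\to\infty$ as $c\to-\infty$, and $f(\infty)=\beta_j^2$, so it suffices to bound $f$ at its stationary points. At such a point $E(\xi-c)_+=q\beta_j$, where $q=P(\xi>c)$. Also $\mathrm{cov}\{\xi,(\xi-c)_+\}=\tau^2q$, whence $\mathrm{var}\{(\xi-c)_+\}\ge\tau^2q^2$. Thus

$$f(c)\ge(1-q)^2\beta_j^2+q^2\tau^2\ge\frac{\beta_j^2\tau^2}{\beta_j^2+\tau^2}.\qquad\square$$

*Step 2: Completion.* Kantorovich's inequality states that $(z^{\rm T}\Sigma z)(z^{\rm T}\Sigma^{-1}z)\le K\|z\|^4$ for all $z$. Taking $z=e_j$ and $z=\Sigma^{1/2}x$ gives, respectively,

$$\Sigma_{jj}\Sigma^{jj}\le K,\qquad\|x\|\,\|\Sigma x\|\le K^{1/2}\,x^{\rm T}\Sigma x.\tag{5.3}$$

Let $S=\{j:\lambda_j^\dagger=0\}$, and let $y$ be obtained from $\beta$ by setting to zero the components in $S$. Under $\lambda^\dagger$, the vector $x=\beta-E\hat\beta$ is the residual of $y$ after $\Sigma$-orthogonal projection onto the vectors supported in $S$. Hence $x^{\rm T}\Sigma x=x^{\rm T}\Sigma y\le\|\Sigma x\|\,\|y\|$, and (5.3) gives $\|x\|^2\le K\|y\|^2$. For $j\in S$ the variance of $\hat\beta_j$ is at most $\sigma^2\Sigma^{jj}$. Therefore

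$$\mathrm{MSE}(\lambda^\dagger)\le\sum_j\min\big(K\beta_j^2,\ \sigma^2\Sigma^{jj}\big)\le\sum_j\big(K+\Sigma_{jj}\Sigma^{jj}\big)\frac{\sigma^2\beta_j^2}{\sigma^2+\Sigma_{jj}\beta_j^2}.$$

The theorem follows from (5.2) and (5.3).

### 5.2. Proof of Theorem 2

For $h\in\mathbb R^N$ put $\|h\|_N=N^{-1/2}\|h\|$ and $\operatorname{ave}\psi(h)=N^{-1}\sum_j\psi(h_j)$. Let $\mathbf 1_D$ be the indicator vector of a set $D$.

*Step 1: Subspaces that conceal a skewed vector.* A label cover instance consists of a regular graph and, for each edge $f$ and each endpoint $y$ of $f$, a map $\pi_{fy}:\{1,\dots,Q\}\to\{1,\dots,Q'\}$. A labelling $i(\cdot)$ of the vertices satisfies the edge $f=yy'$ if $\pi_{fy}\{i(y)\}=\pi_{fy'}\{i(y')\}$. We use the following theorem of Guruswami, Raghavendra, Saket and Wu (2016), which is also stated by Briët, Regev and Saket (2017).

*For each $\zeta>0$ there is an integer $t$ such that, for each $\gamma>0$, there are constants $Q$ and $Q'$ for which it is* NP-*hard to distinguish instances where some labelling satisfies all edges from instances where no labelling satisfies more than a fraction $\zeta$ of them. This holds even if* (i) *every fibre of every $\pi_{fy}$ has at most $t$ elements, and* (ii) *for each vertex $y$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges $f$ at $y$ have $\pi_{fy}(i)=\pi_{fy}(i')$.*

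**Lemma 2.** *Fix an integer $A\ge2$ and $\eta>0$. Suppose we are given the rational matrix $\Pi$ of the orthogonal projection onto a subspace $H\subset\mathbb R^N$, where $\Pi\mathbf 1=0$, $\max|\Pi_{ij}|\le\eta$ and $N\ge1/\eta$. It is* NP-*hard to distinguish between the following cases.*

(Y) *For some set $D$, the vector $g=A\mathbf 1_D-\mathbf 1$ lies in $H$.*

(N) *For every $h\in H$ and every function $\psi$ with Lipschitz constant* 1,

$$|\operatorname{ave}\psi(h)-\operatorname{ave}\psi(-h)|\le\eta\|h\|_N.$$

Note that in case (Y), $|D|=N/A$ and $\|g\|_N^2=A-1$.

**Proof of Lemma 2.** Assume that $\eta<1$. Take $\tau=\eta/(12A)$ and $\zeta=\tau^{10}$, and then $\gamma=\tau^{10}/t^4$. Consider the linear space of families $a=(a_y)$, with one vector $a_y\in\mathbb R^Q$ for each vertex, such that

$$\sum_{i:\,\pi_{fy}(i)=l}a_{yi}=\sum_{i:\,\pi_{fy'}(i)=l}a_{y'i}\quad\text{for all edges } f=yy'\text{ and all } l.\tag{5.4}$$

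Let $H$ be its image under the map

$$h(y,\omega)=\sum_{i=1}^Qa_{yi}\{A\,I(\omega_i=1)-1\},\qquad\omega\in\{1,\dots,A\}^Q.$$

Each such $h$ sums to zero, and $\Pi$ is computable in polynomial time. Repeating every coordinate $\lceil1/\eta\rceil$ times ensures the bounds on $\Pi_{ij}$ and $N$, and affects neither (Y) nor (N). If a labelling satisfies all edges, then taking $a_y$ to be the $i(y)$th coordinate vector gives (Y).

Suppose instead that no labelling satisfies more than a fraction $\zeta$ of the edges. Let $a$ satisfy (5.4), normalized so that $\|a_y\|^2$ has average 1. Then $\|h\|_N^2=A-1\ge1$.

Call the end $(f,y)$ of an edge *good* if $\|a_y\|\le1/\tau$ and $\pi_{fy}$ is injective on $\{i:|a_{yi}|>\tau/t\}$. When $\|a_y\|\le1/\tau$ this set has at most $t^2/\tau^4$ elements. By regularity, Markov's inequality and (ii), the fraction of ends that are not good is at most $\tau^2+\gamma t^4/\tau^8=2\tau^2$. By (i), at a good end the sum over a nonempty fibre differs by at most $\tau$ from its term of largest modulus.

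Suppose that both ends of $f=yy'$ are good and $\|a_y\|_\infty>3\tau$. Then one of the sums in (5.4) exceeds $2\tau$ in modulus. Consequently $f$ is satisfied by a pair of labels $i,i'$ with $|a_{yi}|>\tau$ and $|a_{y'i'}|>\tau$. Label each vertex $y$ independently and uniformly from $\{i:|a_{yi}|>\tau\}$, or arbitrarily if that set is empty. At a good end the set has at most $\tau^{-4}$ elements, so $f$ is satisfied with probability at least $\tau^8$.

If more than a fraction $5\tau^2$ of the vertices had $\|a_y\|_\infty>3\tau$, the expected fraction of satisfied edges would exceed $(5\tau^2-4\tau^2)\tau^8=\zeta$, which is impossible. By the Cauchy–Schwarz inequality, the average of $\|a_y\|_\infty$ is therefore at most $3\tau+5^{1/2}\tau\le6\tau$.

For independent, centered variables $X_i$, the $L_1$ Wasserstein distance between $\sum X_i$ and the centered normal law of the same variance is at most $\sum E|X_i|^3/\sum EX_i^2$ (Goldstein (2010)). For $h(y,\omega)$, with $y$ fixed and $\omega$ uniform, this bound is at most $A\|a_y\|_\infty$. Since normal laws are symmetric, averaging over $y$ gives $|\operatorname{ave}\psi(h)-\operatorname{ave}\psi(-h)|\le12A\tau=\eta$. This proves (N) for normalized $a$, and the general case follows by rescaling $\psi$. $\square$

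*Step 2: From normal errors to resampled residuals.* For even $\ell$, let $\Delta_\ell$ be the $L_2$ Wasserstein distance between $\mathrm N(0,1)$ and $\ell^{-1}$ times a sum of $\ell^2$ independent random signs. By the central limit theorem and equality of second moments, $\Delta_\ell\to0$.

**Lemma 3.** *Fix an even $\ell$. From a rational normal problem with $\Sigma\succeq\frac12I$, one can construct in polynomial time a dataset with the same $\Sigma$, with $\tilde\beta=\beta$, and such that*

$$\sup_\lambda\big|\widehat{\mathrm{MSE}}(\lambda)^{1/2}-\mathrm{MSE}(\lambda)^{1/2}\big|\le2\sigma\Delta_\ell(\operatorname{tr}\Sigma)^{1/2}.\tag{5.5}$$

**Proof of Lemma 3.** Gaussian elimination expresses $\Sigma$ as a sum of terms $qzz^{\rm T}$, with $q>0$ and $z$ rational. Write $q$ as an integer divided by a square, and expand that integer in binary. Each power of 2 is a square or a sum of two equal squares. In this way we obtain $\Sigma=\sum_iz_iz_i^{\rm T}$, with polynomially many rational vectors $z_i$.

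For each $i$, form the four data pairs with $x=\pm z_i/\ell$ and $Y=x^{\rm T}\beta\pm\sigma$, and include each of them $\ell^2/4$ times. These are the first $m$ pairs, and the dataset consists of $n/m$ copies of them. The first $m$ covariates are centered and have Gram matrix $\Sigma$. Moreover $\tilde\beta=\beta$, and the residuals are $\pm\sigma$ in equal numbers.

The bootstrap version of $W$ is thus $\sigma\sum_iz_i\xi_i$, where the $\xi_i$ are independent normalized sums of $\ell^2$ signs. Couple them, independently and optimally, to standard normal variables. The mean squared difference between the two versions of $W$ is $\sigma^2\Delta_\ell^2\operatorname{tr}\Sigma$, and (5.1) gives (5.5). $\square$

*Step 3: Embedding a noiseless problem.* Let $G$ be a rational, positive-definite $d\times d$ matrix, $b$ a rational $d$-vector, and $s$ an integer $d$-vector with $\|s\|^2\ge d$. For $\mu\in[0,\infty]^d$, let $v(\mu)$ minimize $v^{\rm T}Gv-2v^{\rm T}s+\sum_j\mu_j|b_j+v_j|$. By (3.2), the set of all vectors $v(\mu)$ is

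$$\mathcal F=\{v:\ (b_j+v_j)\,w_j\ge0\text{ for all } j,\text{ where } w=s-Gv\};\tag{5.6}$$

to obtain a given $v\in\mathcal F$, take $\mu_j=2|w_j|$.

We now generate $s$ by means of omitted variables. For a rational $k>0$ and an integer $r\ge1$, put $M=r^2\|s\|^2$, $e=M^{-1/2}\mathbf 1\in\mathbb R^M$, $\hat s=s/\|s\|$ and $\theta=\|s\|/k$. Define

$$\Sigma=\begin{pmatrix}G&k\hat se^{\rm T}\\ ke\hat s^{\rm T}&I+2k^2ee^{\rm T}\end{pmatrix},\qquad\beta=\begin{pmatrix}b\\ \theta e\end{pmatrix},\qquad\Phi(\mu)=\{\|v(\mu)\|^2+\theta^2\}^{1/2}.\tag{5.7}$$

All entries of $\Sigma$ and $\beta$ are rational, and each of the last $M$ coefficients equals $1/(kr)$. Write $\lambda=(\mu,\nu)$ in the same block form.

**Lemma 4.** *Assume that $\frac12I\preceq\Sigma\preceq C_0I$, and let $\varepsilon\in(0,1)$ and $C_1>0$. There exist a rational $\sigma>0$ and an integer $r_0$, depending only on $(\varepsilon,k,C_0,C_1)$, such that the following hold for each $r\ge r_0$, and for an $\ell$ depending only on these constants and $r$. Here $R$ is either* $\mathrm{MSE}$ *or the criterion* $\widehat{\mathrm{MSE}}$ *supplied by Lemma* 3.

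(i) $R(\mu,\infty)^{1/2}\le\Phi(\mu)+\varepsilon\|s\|$ *for all $\mu$.*

(ii) $\Phi(\mu)\le R(\mu,\nu)^{1/2}+\varepsilon\|s\|$ *whenever $R(\mu,\nu)\le C_1\|s\|^2$.*

(iii) *The left-hand side of* (5.5) *is at most $\varepsilon\|s\|$.*

**Proof of Lemma 4.** Consider first the normal problem. Partition $v=(v',v'')$ and $W=(W',W'')$, and put $z=\theta+e^{\rm T}v''$. With $v''$ held fixed, $v'$ solves the problem that defines $v(\mu)$, except that $s$ is replaced by $s+W'-kz\hat s$. By (5.1),

$$\|v'-v(\mu)\|\le2\|W'\|+2k|z|.$$

Comparing the vectors $(v(\mu),-\theta)$ and $(v',e^{\rm T}v'')$, we deduce that

$$\Phi(\mu)\le\|v\|+2\|W'\|+(2k+1)|z|.\tag{5.8}$$

Since $E\|W'\|^2\le\sigma^2C_0\|s\|^2$, we can choose $\sigma$ so that $2(E\|W'\|^2)^{1/2}\le\varepsilon\|s\|/4$. If $\nu=\infty$ then $v''=-\theta e$ and $z=0$, so that $\|v\|\le\Phi(\mu)+2\|W'\|$. This gives (i) for MSE, with $\varepsilon/4$ in place of $\varepsilon$.

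Next put $C_2=(C_1^{1/2}+1)^2$, and suppose that $\mathrm{MSE}(\lambda)\le C_2\|s\|^2$. Let $U$ be the proportion of the last $M$ components of $\hat\beta$ that are nonzero. By the second part of (5.2),

$$E(U)\le\Big(M^{-1}\sum_{j>d}p_j^2\Big)^{1/2}\le\frac{(C_0C_2)^{1/2}}{\sigma r}.$$

Also $|z|=|e^{\rm T}(\theta e+v'')|\le U^{1/2}\|\theta e+v''\|$, and hence

$$E|z|\le\{E(U)\}^{1/2}\big(k^{-1}+C_2^{1/2}\big)\|s\|.$$

Choose $r_0$ so that $(2k+1)E|z|\le\varepsilon\|s\|/4$ for $r\ge r_0$. Taking expectations in (5.8) gives (ii) for MSE, with $(\varepsilon/2,C_2)$ in place of $(\varepsilon,C_1)$.

Finally, $\operatorname{tr}\Sigma\le C_0(1+r^2)\|s\|^2$, so $\ell$ can be chosen to make the right-hand side of (5.5) at most $\varepsilon\|s\|/2$. This proves (iii), and carries (i) and (ii) over to $\widehat{\mathrm{MSE}}$. $\square$

*Step 4: Construction for part (a).* Let $k$ be the largest even integer with $4k^2+4\le\kappa$, and apply Lemma 2 with $A=1+\frac32k^2$. Take $d=2N$ and

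$$G=I+k^2\begin{pmatrix}\Pi&-\Pi\\-\Pi&\Pi\end{pmatrix},\qquad s=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix},\qquad b=\begin{pmatrix}4\cdot\mathbf 1\\ \frac32\cdot\mathbf 1\end{pmatrix}.$$

Then $Gs=s$ and $\theta^2=2N/k^2$. The plane spanned by $(\hat s,0)$ and $(0,e)$ is invariant under $\Sigma$. The restriction of $\Sigma$ to it has trace $2k^2+2$ and determinant $k^2+1$, and so has eigenvalues in $[\frac12,2k^2+2]$. The remaining eigenvalues equal $1$ or $1+2k^2$. Thus $\Sigma\succeq\frac12I$ and $\mathrm{cond}(\Sigma)\le\kappa$.

For $v=(v_1,v_2)\in\mathbb R^{2N}$, put $h=k^2\Pi(v_2-v_1)\in H$. The two blocks of $w=s-Gv$ are

$$w_1=\mathbf 1+h-v_1,\qquad w_2=-(\mathbf 1+h+v_2).\tag{5.9}$$

In case (Y), put $t=k^{-2}$ and $t'=2t+t^2$, and take

$$v_1=-t'g-(t+t')\mathbf 1,\qquad v_2=-tg.$$

Then $h=(1+t)g$, and so $w_1=(1+t+t')A\mathbf 1_D$ and $w_2=-A\mathbf 1_D$. Both vanish off $D$. For $j\in D$ we have $\frac32+v_{2j}=0$, and $4+v_{1j}=1-\frac92t-t^2>0$ provided $k\ge4$. Hence $v\in\mathcal F$, and

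$$N^{-1}\min_\mu\Phi(\mu)^2\le(t^2+t'^2)(A-1)+(t+t')^2+2t=\frac{19}{2k^2}+O(k^{-4}).\tag{5.10}$$

In case (N), let $v\in\mathcal F$. By (5.6) and (5.9), $v_{2j}$ lies between $-\frac32$ and $-(1+h_j)$. Therefore $v_{2j}^2\ge\psi(h_j)$, where

$$\psi(x)=\big[\min\{\tfrac32,(1+x)_+\}\big]^2.$$

This function has Lipschitz constant 3. Also $\psi(x)+\psi(-x)\ge2$, since the sum equals $2+2x^2$ for $|x|\le\frac12$ and is at least $\frac94$ otherwise. If $\|v\|^2\le N$ then $\|h\|_N\le2k^2$, and (N) gives

$$N^{-1}\|v\|^2\ge\operatorname{ave}\psi(h)\ge1-3\eta k^2.$$

Choosing $\eta\le2/(3k^4)$, we conclude that

$$N^{-1}\min_\mu\Phi(\mu)^2\ge1.\tag{5.11}$$

The ratio of the bounds (5.11) and (5.10) is $\{1+o(1)\}\kappa/38$ as $\kappa\to\infty$, and so exceeds $\kappa/40$ for all large $\kappa$.

*Step 5: Construction for part (b).* Let $\delta\le\frac18$ be the reciprocal of an integer, so small that $(1+4\delta)/(1-4\delta)\le\kappa$. Take $k=\delta$, $A=5$, $L=3\delta^{-3}$, $J=N^{-1}\mathbf 1\mathbf 1^{\rm T}$, $d=3N$ and

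$$G=I-\delta\begin{pmatrix}0&\Pi&0\\ \Pi&0&J\\0&J&0\end{pmatrix},\qquad s=\begin{pmatrix}L\mathbf 1\\(\delta L-1)\mathbf 1\\-L\mathbf 1\end{pmatrix},\qquad b=\begin{pmatrix}L\mathbf 1\\0\\L\mathbf 1\end{pmatrix}.$$

The operator norm of $\Sigma-I$ is at most $3\delta+2\delta^2\le4\delta$. Hence $\Sigma\succeq\frac12I$ and $\mathrm{cond}(\Sigma)\le\kappa$.

For $v=(v_1,v_2,v_3)$, write $\bar v_2$ and $\bar v_3$ for the averages of the last two blocks, and put $h=\delta\Pi v_1$ and $t=L+\bar v_3$. Then

$$w_1=L\mathbf 1-v_1+\delta\Pi v_2,\qquad w_2=h+(\delta t-1)\mathbf 1-v_2,\qquad w_3=(\delta\bar v_2-L)\mathbf 1-v_3.$$

In case (Y), take $v_1=g/(2\delta)$, $v_2=\mathbf 1_D$ and $v_3=(\delta/5-L)\mathbf 1$. Since $\Pi\mathbf 1_D=g/5$, both $w_1$ and $L\mathbf 1+v_1$ have positive components. Also $w_{2j}=\delta^2/5$ on $D$, $v_{2j}=0$ off $D$, and $w_3=0$. Thus $v\in\mathcal F$, and

$$N^{-1}\|v\|^2=\delta^{-2}+\tfrac15+(L-\delta/5)^2=L^2-\tfrac15\delta^{-2}+\tfrac15+\tfrac1{25}\delta^2\le L^2-1.\tag{5.12}$$

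In case (N), let $v\in\mathcal F$. Then $v_{2j}$ lies between $0$ and $h_j-1+\delta t$, and $L+v_{3j}$ lies between $0$ and $\delta\bar v_2$. Consequently

$$t_+\le\delta(\bar v_2)_+\le\delta\operatorname{ave}(h-1)_++\delta^2t_+,$$

and so $t_+\le\frac43\delta\operatorname{ave}(h-1)_+$. Since $(x-1)_++(-x-1)_+\le x^2/4$, property (N) gives $\operatorname{ave}(h-1)_+\le\frac18\|h\|_N^2+\frac12\eta\|h\|_N$. Therefore

$$\begin{aligned}N^{-1}\|v\|^2&\ge\delta^{-2}\|h\|_N^2+(L-t)^2\\&\ge L^2+\delta^{-2}\big\{\|h\|_N^2-8\operatorname{ave}(h-1)_+\big\}\ \ge\ L^2-4\eta\delta^{-2}\|h\|_N.\end{aligned}$$

If $\|v\|^2\le L^2N$ then $\|h\|_N\le\delta L$. Choosing $\eta\le\delta/(8L)$, we obtain

$$N^{-1}\|v\|^2\ge L^2-\tfrac12\quad\text{for all } v\in\mathcal F.\tag{5.13}$$

*Step 6: Completion.* In each construction $\|s\|^2/N$ and $\theta^2/N$ depend only on $\kappa$. By (5.10)–(5.13) there are constants $\alpha<\alpha'$, depending only on $\kappa$, such that $\min\Phi^2\le\alpha N$ in case (Y) and $\min\Phi^2\ge\alpha'N$ in case (N). In part (a) put $\rho=\kappa/40$, and in part (b) take any $\rho\in(1,\alpha'/\alpha)$. In both cases $\rho\alpha<\alpha'$. Choose $C_1$ and $\varepsilon$, depending only on $\kappa$, so that $C_1\|s\|^2\ge\alpha'N$ and

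$$\rho^{1/2}\big\{(\alpha N)^{1/2}+\varepsilon\|s\|\big\}<(\alpha'N)^{1/2}-\varepsilon\|s\|.\tag{5.14}$$

Apply Lemma 4. As $\sigma$, $r$ and $\ell$ are constants, the normal problem and the dataset are constructed in polynomial time.

By parts (i) and (ii) of that lemma, $R_{\rm opt}^{1/2}$ is at most $(\alpha N)^{1/2}+\varepsilon\|s\|$ in case (Y), and at least $(\alpha'N)^{1/2}-\varepsilon\|s\|$ in case (N). In view of (5.14), an approximation to $R_{\rm opt}$ within the factor $\rho$ distinguishes the two cases.

Suppose next that an algorithm with ratio $\rho$ returns $\lambda=(\mu,\nu)$. In case (Y), Lemma 4 and (5.14) imply that $\Phi(\mu)^2<\alpha'N$. In case (N) this inequality is false for every $\mu$. It can be checked in polynomial time, because $v(\mu)$ is the solution of a rational convex quadratic program (Kozlov, Tarasov and Khachiyan (1979)). Again the cases are distinguished.

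Finally, the entries of $G-I$ are bounded by a constant multiple of $\eta$, and the other entries of $\Sigma-I$ by $\max(kM^{-1/2},2k^2/M)$. Taking $\eta$ small and $r$ large makes them all at most $\eta_0$ in absolute value. The theorem now follows from Lemma 2.

### 5.3. Proof of Theorem 3

Apply Lemma 2 with $A=\lfloor\kappa^{1/2}\rfloor$ and $\eta=1/(20A)$. Take $p=N$, $\Sigma=I-\Pi+A^{-2}\Pi$, $\beta=\mathbf 1$ and $\sigma=1$.

In case (Y), use the penalty zero on $D$ and infinity elsewhere. The vector $\beta+g$ is supported in $D$, so

$$\mathrm{ME}(\lambda)\le g^{\rm T}\Sigma g+|D|\le2N/A.$$

In case (N), let $\lambda$ be arbitrary, and put $x=\mathrm{ME}(\lambda)/N$, $h=\Pi v$ and $f=v-h$. Then $E\|f\|_N^2\le x$ and $E\|h\|_N\le Ax^{1/2}$. Define $\psi(y)=[\min\{1,(1+y)_+\}]^2$, which has Lipschitz constant 2 and satisfies $\psi(y)+\psi(-y)\ge1$. If $\hat\beta_j=0$ then $f_j=-(1+h_j)$. Hence, in all cases,

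$$\psi(h_j)\le f_j^2+I(\hat\beta_j\ne0).$$

By the first part of (5.2),

$$\sum_jp_j=E(W^{\rm T}v)\le\{E(W^{\rm T}\Sigma^{-1}W)\,\mathrm{ME}(\lambda)\}^{1/2}=Nx^{1/2}.$$

Combining these results with (N), we find that $\frac12\le x+(1+\eta A)x^{1/2}$, which forces $x>\frac18$. The ratio of the bounds in the two cases is $A/16$, and this exceeds $\kappa^{1/2}/20$ for large $\kappa$.

### 5.4. Proof of Theorem 4

*Step 1: A trap in three dimensions.* Put

$$a=(1,3,1)^{\rm T},\quad u=(4,-2,1)^{\rm T},\quad q=(3,1,-6)^{\rm T},\quad q'=(1,0,-1)^{\rm T}.$$

The vectors $q$ and $q'$ span the orthogonal complement of $a$, and $u^{\rm T}a=-1$. Hence, for a sufficiently large fixed integer $\gamma$,

$$G=\gamma\,(uu^{\rm T}+11qq^{\rm T}+q'q'^{\rm T})\succeq I.$$

Direct calculation gives $G^{-1}u=-a/\gamma$ and $s\equiv Gu=\gamma(219,2,-246)^{\rm T}$.

Use this $G$ and $s$ in (5.7), with $b=(1,3,1/k)^{\rm T}$. If $G$ were replaced by $I$, the eigenvalues of $\Sigma$ would lie in $[\frac12,2k^2+2]$, as in Step 4 of Section 5.2. They therefore lie in $[\frac12,2k^2+2+\|G\|]$. Let $k$ be the largest integer with $4k^2+4+2\|G\|\le\kappa$.

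For $v=(0,0,-1/k)^{\rm T}$ we have $b+v=(1,3,0)^{\rm T}$, and the first two components of $s-Gv$ are positive when $k$ is large. Then $v\in\mathcal F$, and so

$$\min_\mu\Phi(\mu)^2\le(1+\|s\|^2)/k^2.\tag{5.15}$$

On the other hand, $v(0)=u$ and $\|u\|^2=21$. We claim that

$$\begin{gathered}\text{if two components of }\mu\text{ are at most }\tfrac15\text{ and }\|v(\mu)\|^2\le21+\tfrac1{5\gamma},\\ \text{then all three are at most }\tfrac15\text{ and }\|v(\mu)\|^2\ge21.\end{gathered}\tag{5.16}$$

To prove this, write $v(\mu)=u-G^{-1}w$, so that

$$\|v(\mu)\|^2\ge21+2a^{\rm T}w/\gamma.\tag{5.17}$$

Let $i$ be the index of the remaining component. The hypotheses give $|w_j|\le\frac1{10}$ for $j\ne i$, and $a^{\rm T}w\le\frac1{10}$. Hence $w_i\le\frac12$.

All components of $b+u$ are at least 1, and all entries of $G^{-1}$ are at most 1 in modulus. If $w_i$ were negative we would have $b_i+v_i(\mu)\ge\frac45$, contradicting (5.6). Thus $0\le w_i\le\frac12$, and $\|G^{-1}w\|\le\|w\|<1$. It follows that all components of $b+v(\mu)$ are positive, and so $w=\mu/2$ by (3.2). Now $0\le a^{\rm T}\mu\le\frac15$, which with (5.17) proves (5.16).

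*Step 2: The starting value.* Let $\varepsilon\le1/k$ be small, and take $\sigma$ from Lemma 4 with $C_1=1$. Consider first the starting value $\lambda_j^{(0)}=c'/|\beta_j|$, where $c'>0$ is at our disposal. Its first block is $\mu^{(0)}=c'(1,\frac13,k)^{\rm T}$, and its other components equal $c'kr$. Since $\|v(\mu)-u\|\le\|\mu\|/2$, we can fix $c'$ so small that the components of $\mu^{(0)}$ are at most $\frac15$ and $\Phi(\mu^{(0)})\le\Phi(0)+\varepsilon\|s\|$.

In the normal problem, let $v^\infty$ minimize (2.1) for the penalties $(\mu^{(0)},\infty)$, and put $w=W-\Sigma v^\infty$. Define $\chi_j=0$ for $j\le3$, and $\chi_j=\mathrm{sgn}(w_j)(|w_j|-\frac12c'kr)_+$ for $j>3$. By (3.2), $v^\infty$ also minimizes (2.1) for the penalties $\lambda^{(0)}$, once $W$ is replaced by $W-\chi$. Hence, by (5.1),

$$\mathrm{MSE}(\lambda^{(0)})^{1/2}\le\mathrm{MSE}(\mu^{(0)},\infty)^{1/2}+2(E\|\chi\|^2)^{1/2}.$$

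We have $\|v^\infty\|\le\Phi(\mu^{(0)})+2\|W'\|$, and $\|\Sigma\|$ is bounded in $r$. Therefore $E(w_j^6)$ is bounded uniformly in $j$ and $r$. It follows that $E(\chi_j^2)=O(r^{-4})$, and, since $M=O(r^2)$, that $E\|\chi\|^2\to0$ as $r\to\infty$. Fix $r$ large. Parts (i) and (iii) of Lemma 4 then give, for either criterion,

$$R(\lambda^{(0)})^{1/2}\le\Phi(0)+4\varepsilon\|s\|.\tag{5.18}$$

*Step 3: Completion.* Recall that $\Phi(0)^2=21+\|s\|^2/k^2$. For large $k$, the right-hand side of (5.18) is less than $\|s\|$. Part (ii) of Lemma 4 therefore applies to every member $(\mu,\nu)$ of a descent sequence, and gives $\Phi(\mu)\le\Phi(0)+5\varepsilon\|s\|$. If $\varepsilon$ was chosen small enough, this implies that $\|v(\mu)\|^2\le21+1/(5\gamma)$.

Each step alters at most one component of $\mu$. By (5.16) and induction, all components of $\mu$ remain at most $\frac15$, and $\|v(\mu)\|^2\ge21$ throughout. Using part (ii) again, for small $\varepsilon$,

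$$R(\lambda^{(i)})^{1/2}\ge21^{1/2}-\varepsilon\|s\|\ge4\quad\text{for all } i.$$

By (5.15), part (i) of Lemma 4 and the bound $\varepsilon\le1/k$, we have $R_{\rm opt}\le C/k^2$ for an absolute constant $C$. Since $k^2\sim\kappa/4$, this proves the theorem for the starting constant $c'$.

Finally, multiplying $\beta$ and $\sigma$, or all the responses, by $T>0$ transforms the criterion to $T^2R(\lambda/T)$. It leaves $\Sigma$, $m$ and $n$ unchanged. The starting constant $c$ in the new problem corresponds to $c/T^2$ in the old one. Taking $T=(c/c')^{1/2}$ completes the proof.

## References

Bertrand, Q., Klopfenstein, Q., Blondel, M., Vaiter, S., Gramfort, A. and Salmon, J. (2020). Implicit differentiation of Lasso-type models for hyperparameter optimization. *Proc. Mach. Learn. Res.* **119**, 810-821.

Bolte, J., Le, Q.-T., Pauwels, E. and Vaiter, S. (2024). Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

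Briët, J., Regev, O. and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.* **13**, Article 15.

Chen, Y., Ye, Y. and Wang, M. (2019). Approximation hardness for a class of sparse optimization problems. *J. Mach. Learn. Res.* **20**, Paper 38.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

Feng, J. and Simon, N. (2018). Gradient-based regularization parameter selection for problems with nonsmooth penalty functions. *J. Comput. Graph. Statist.* **27**, 426-435.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *Proc. Mach. Learn. Res.* **40**, 696-709.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* **38**, 1672-1689.

Guruswami, V. and Raghavendra, P. (2009). Hardness of learning halfspaces with noise. *SIAM J. Comput.* **39**, 742-765.

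Guruswami, V., Raghavendra, P., Saket, R. and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* **12**, Article 6.

Hall, P., Lee, E. R. and Park, B. U. (2009). Bootstrap-based penalty choice for the lasso, achieving oracle performance. *Statist. Sinica* **19**, 449-471.

Jeroslow, R. G. (1985). The polynomial hierarchy and a simple model for competitive analysis. *Math. Programming* **32**, 146-164.

Khot, S. (2002). Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *Proc. 43rd IEEE Symposium on Foundations of Computer Science*, 23-32.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356-1378.

Kozlov, M. K., Tarasov, S. P. and Khachiyan, L. G. (1979). Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.* **20**, 1108-1111.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* **24**, 227-234.

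Šehić, K., Gramfort, A., Salmon, J. and Nardi, L. (2022). LassoBench: a high-dimensional hyperparameter optimization benchmark suite for Lasso. arXiv:2111.02790.

Stephenson, W. T., Frangella, Z., Udell, M. and Broderick, T. (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. arXiv:2107.09194.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267-288.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.

Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* **35**, 2173-2192.
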